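\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\Top}{\mathrm{Top}}

\begin{document}

\title{Group Strategy-Proof Cost Sharing with\\ Asymptotically Minimum Release Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study cost sharing for a binary excludable public project that can be released to different agents at different times. Serial cost sharing is group strategy-proof, but it shuts out every non-paying agent. The single deadline and group-based mechanisms of Guo {\em et al.} replace exclusion by a short delay, but coalitions can manipulate them. We show that short delays are compatible with group strategy-proofness (in the strong sense, without side payments), even when there is no prior. We propose the {\em sliding window mechanisms}, which are group strategy-proof, individually rational and ex post budget balanced.

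Suppose first that the $n$ types are i.i.d.\ with a positive continuous density on $[0,1]$. A deterministic sliding window mechanism that does not depend on the density has expected maximum delay $(1+o(1))/(nR^*)$, where $R^*$ is the monopoly revenue from one agent. We prove a matching lower bound for all Bayesian incentive compatible, individually rational and budget balanced mechanisms, including those that know the density. A second sliding window mechanism is asymptotically optimal for the expected total delay.

For arbitrary type profiles and any $\epsilon>0$, a lottery over sliding window mechanisms has expected maximum delay at most $(1+\epsilon)D+Ce^{-c/\sqrt D}$. Here $D$ is the profile's optimal deadline and $C,c>0$ depend only on $\epsilon$. The delay is thus within a (large) constant factor of $D$, and within a factor $1+\epsilon+o(1)$ as $D\to0$. The lottery is necessary: deterministic group strategy-proof mechanisms lose a factor $\Omega(\log n/\log\log n)$, and the best factor is $\Theta(\sqrt n)$ if they must also treat equals equally.
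\end{abstract}

\section{Introduction}

In the public project problem, a group of agents must decide whether to build a project and how to divide its cost. If the project is {\bf excludable}, the threat of exclusion can be used to collect payments. The standard solution is the serial cost sharing mechanism~\cite{Moulin94}, which serves the largest group that is willing to split the cost equally. Much of its appeal is that it is {\bf group strategy-proof}: no coalition can misreport so that one member gains and none loses.

Guo, Goel, Wang, Yang and Babar~\cite{Guo23} studied a milder instrument, the {\bf release delay}. Their motivating case is a set of firms that jointly buy information on a security vulnerability. Paying firms are told at once and the others are told later. The designer minimizes either the longest wait (the {\bf max-delay}) or the total wait (the {\bf sum-delay}). Delay is very effective. With a known prior, their single deadline mechanisms drive the expected max-delay to $0$ as the number of agents grows, which serial cost sharing fails to do. Without a prior, their benchmark is the {\bf optimal deadline} $D$, the shortest head start that can be sold at a uniform price for the project's cost. Their group-based mechanism has expected max-delay at most $4D$.

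Both mechanisms give up group strategy-proofness (Example~\ref{ex:collude}). This matters in the intended application, since firms that organize a joint purchase can also discuss their reports. The designer thus seems to face a choice between short delays and resistance to collusion. We show that asymptotically there is no such trade-off, and that a prior is not needed either.

We propose the {\bf sliding window mechanisms}. Every mechanism in this family is group strategy-proof, individually rational and ex post budget balanced at every type profile (Theorem~\ref{thm:gsp}). A small sample of agents chooses an initial price, and the cost is then collected from the other agents one small group at a time. A group that refuses is excluded, and the price falls only for the groups after it. The design ensures that the sample affects the price but cannot affect whether the project is built.

We first consider i.i.d.\ types with a positive continuous density. For each objective, we give one sequence of deterministic sliding window mechanisms that is asymptotically optimal for all such densities simultaneously (Theorems~\ref{thm:bayesmax} and~\ref{thm:bayessum}). The competing mechanisms must be individually rational and budget balanced, but they may know the prior and need only be Bayesian incentive compatible. For max-delay, this also determines the optimal rate and its leading constant.

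We next consider arbitrary type profiles. For every $\epsilon>0$, a lottery over sliding window mechanisms has expected max-delay $O(D)$, and at most $(1+\epsilon+o(1))D$ as $D\to0$, uniformly in the number of agents. A similar bound holds for sum-delay (Theorem~\ref{thm:worst}). The constant in $O(D)$ depends on $\epsilon$ and is far larger than $4$, so the improvement in delay is for projects whose optimal deadline is short. Finally, we prove that no deterministic group strategy-proof mechanism achieves a constant ratio (Theorem~\ref{thm:lower}).

\section{Related Research}

The model and the benchmark come from Guo, Yang and Babar~\cite{Guo20} and Guo {\em et al.}~\cite{Guo23}, which are the closest works to this one. Both consider individual manipulations only. The latter identified the limit of the optimal expected sum-delay and showed that the optimal expected max-delay tends to $0$.

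Most work on group strategy-proof cost sharing assumes that an agent is either served or not. Moulin and Shenker~\cite{MS01} studied the mechanisms built from cross-monotonic cost shares, and Pountourakis and Vidali~\cite{PV10} gave a general characterization. Ohseto~\cite{Ohseto00} and Deb and Razzolini~\cite{DR99} characterized strategy-proof mechanisms for the binary public project under further axioms. Juarez~\cite{Juarez13} showed how strongly group strategy-proofness depends on the treatment of indifferent agents. Our strict price thresholds resemble his rule of not serving them. The acyclic mechanisms of Mehta, Roughgarden and Sundararajan~\cite{MRS09} also make offers in a prescribed order, and are weakly group strategy-proof. Goldberg and Hartline~\cite{GH05} showed that resisting coalitions with side payments essentially forces posted prices. We do not allow side payments.

We borrow three ideas. Learning a price from a sample is standard in digital goods auctions~\cite{GHKSW06} (see also~\cite{Segal03}), and it underlies the group-based mechanism of~\cite{Guo20,Guo23}. Letting agents wait until enough of them volunteer to pay is a war of attrition~\cite{BN84,BK99}. Making truthful reporting strictly optimal by a quadratic perturbation is the idea of a proper scoring rule, which Fiat {\em et al.}~\cite{FKKV13} applied in mechanism design. What is new here is the way the price is revised after a refusal, which lets these ideas be combined with exact budget balance and group strategy-proofness.

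\section{Model Description}

We use the model of~\cite{Guo23}. The project costs $1$. Each of $n$ agents has a private value $v_i\in[0,1]$. A mechanism maps reports to release times $t_i\in[0,1]$ and payments $p_i\ge0$. We call $x_i=1-t_i$ agent $i$'s {\em consumption}, so her utility is $v_ix_i-p_i$. She {\em gets nothing} if $x_i=p_i=0$. The max-delay is $\max_it_i$ and the sum-delay is $\sum_it_i$.

Given true values $\vec v$ and reports $\vec b$, agent $i$ is a {\em liar} if $b_i\ne v_i$. She is {\em better off} ({\em worse off}) if her true utility at $\vec b$ is strictly higher (lower) than at $\vec v$. Our constraints are the following.

\begin{itemize}
\item Group strategy-proofness: for all $\vec v$ and $\vec b$, if no liar is worse off, then no agent is better off.
\item Individual rationality: a truthful agent's utility is nonnegative.
\item Ex post budget balance: if the project is built, then $\sum_ip_i=1$. Otherwise every agent gets nothing.
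\end{itemize}

A mechanism is {\em weakly} group strategy-proof if there are no $\vec v\neq\vec b$ at which every liar is better off. This is implied by group strategy-proofness, and it implies strategy-proofness. By a {\em lottery} we mean a distribution over deterministic mechanisms. We impose the constraints on each realization, so the draw may be published before the agents report. The draw is averaged over only when we measure delay.

Let $v_{(k)}$ be the $k$-th highest value. The top $k$ agents are each willing to pay $1/k$ for a head start of length
\[d_k=\frac{1}{kv_{(k)}}.\]
The {\em optimal deadline} is $D=\min\{1,d_1,\dots,d_n\}$. The {\em optimal deadline mechanism}~\cite{Guo23} builds if some $d_k\le1$. It takes the largest $k^*$ with $d_{k^*}=D$, charges the top $k^*$ agents $1/k^*$ each, and releases the project to the other agents (the {\em free riders}) at time $D$. It is not strategy-proof and serves only as a benchmark.

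\begin{example}\label{ex:collude}
Two mechanisms of~\cite{Guo23} fail even weak group strategy-proofness.
\begin{itemize}
\item The single deadline mechanism with deadline $1/2$ does not build at $(0.6,0.6,0.6)$. If all three agents report $1$, each pays $1/3$ and has no delay.
\item Suppose the group-based mechanism draws the groups $(0.9,0.9,0.4)$ and $(0.8,0.8)$. The agents with value $0.9$ pay $1/2$, and those with value $0.8$ wait until $5/9$ for free. If the former report $1$ and the latter report $0$, the payment falls to $1/3$ and the wait falls to $1/2$.
\end{itemize}
\end{example}

\section{Sliding Window Mechanisms}

Suppose that a sample of agents chooses a price for the others. If a bad price can stop the project from being built, the sample has a reason to lie. So the mechanism must be able to revise the price. But if a refusal simply leads to a lower price, then the high-value agents will refuse together. Our solution is to lower the price only for agents who have not yet been approached.

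\subsection{The Cell Game}

We first describe how one group of agents raises a given amount.

\begin{definition}[Cell game]
The parameters are an amount $w\in(0,1]$, an integer {\bf quota} $m\ge2$, and $\delta\in(0,1)$. The {\bf floor} is $s=w/(m-\delta)$. For $z\in[s,1]$, let
\[U(z)=(1-\delta)(z-s)+\frac{s\delta}{2}(z-s)^2,\qquad q(z)=zU'(z)-U(z),\qquad h(z)=\frac{w-q(z)}{m-1}.\]
The game is played by a set of {\em participants}, at least $m$ of whom report strictly more than $s$. Rank them by report, breaking ties by index, and let $z$ be the $m$-th highest report. The first $m-1$ participants pay $h(z)$, the $m$-th pays $q(z)$, and the others pay $0$. A participant who pays $p$ consumes $(U(z)+p)/z$. The first $m$ participants are the {\bf payers}.
\end{definition}

For small $\delta$, the payers split $w$ almost equally, and the others wait just long enough for the $m$-th participant to be willing to pay. The quadratic term makes it costly for her to change $z$.

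\begin{proposition}\label{prop:cell}
The cell game has the following properties.
\begin{enumerate}
\item[(a)] Payments are nonnegative and sum to $w$, and consumptions lie in $[0,1]$. A payer's delay is at most $\delta$. Every participant's delay is at most $\delta+s/z$.
\item[(b)] A truthful participant has nonnegative utility, and a truthful payer has positive utility. A payer whose true value is at most $s$ has negative utility.
\item[(c)] Fix the participants, and suppose that both $\vec v$ and $\vec b$ have at least $m$ entries above $s$ among them. If no lying participant is worse off, then no participant is better off.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) We have $q(z)=(1-\delta)s+\frac{s\delta}2(z^2-s^2)$, so
\[(1-\delta)s\le q(z)\le(1-\delta/2)s\le(1-\delta/m)s=w/m.\]
Hence $0<q(z)\le h(z)\le s$. Since $1-\delta\le U'\le1$ on $[s,1]$, we have $(1-\delta)(z-s)\le U(z)\le z-s$. So consumptions lie in $[0,1]$ and are at least $(1-\delta)(1-s/z)$. The $m$-th participant consumes exactly $U'(z)\ge1-\delta$. Those ranked above her consume at least this much, and those below consume less.

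(b) Each of the three options, with consumption $x$, gives type $y$ the utility
\begin{equation}\label{eq:line}
U(z)+(y-z)x.
\end{equation}
So a truthful participant receives her best option of the three. The free option has nonnegative utility, and a truthful payer obtains at least $U(z)>0$.

Let $\tau_z(y)=U(z)+(y-z)U'(z)$ be the utility of the middle option. Its derivative in $z$ is $s\delta(y-z)$. Therefore
\begin{equation}\label{eq:tangent}
\tau_{z'}(y)<\tau_z(y)\quad\text{whenever } y\le z<z' \text{ or } z'<z\le y.
\end{equation}
By~\eqref{eq:line} and~\eqref{eq:tangent}, a payer of type $y\le s$ obtains at most $\tau_z(y)<\tau_s(y)\le0$.

(c) Let $z$ and $z'$ be the participants' $m$-th highest entries in $\vec v$ and $\vec b$. At $\vec v$, participant $i$ obtains at least $\tau_z(v_i)$.

Suppose $z'>z$. At most $m-1$ true values exceed $z$, so some payer at $\vec b$ has $v_i\le z<z'\le b_i$. She consumes at least $U'(z')$.

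Suppose $z'<z$. At least $m$ true values are $z$ or more, so one of these participants is outside the first $m-1$ at $\vec b$. She has $b_i\le z'<z\le v_i$ and consumes at most $U'(z')$.

In both cases she is a liar whose utility at $\vec b$ is at most $\tau_{z'}(v_i)<\tau_z(v_i)$, contrary to the assumption. So $z'=z$. The three options are then the same at both profiles, and at $\vec v$ everyone already has her best one.
\end{proof}

\subsection{Levels and Sweeps}

Fix a power of two $g\ge8$. Let $\gamma=1/g$ and $\delta=\gamma/n^2$. Consider the integers
\[k=\nu2^\ell\quad\text{with } \nu\in\{g,\dots,2g-1\} \text{ and } 2^\ell\ge16g^4.\]
The smallest is $16g^5$, and consecutive ones differ by a factor of at most $1+\gamma$. Let $k_0<\dots<k_L$ be those that are at most $n$. (If there are none, the mechanism never builds.)

We call the indices $0,\dots,L$ {\bf levels}. Level $j$ corresponds to dividing the cost among $k_j$ agents. If $k_j=\nu2^\ell$, its width, quota, floor and offset are
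\[w_j=2^{-\lceil\ell/2\rceil},\qquad m_j=k_jw_j,\qquad s_j=\frac{w_j}{m_j-\delta},\qquad o_j=\sum_{i<j}w_i.\]
We use the following facts.
\begin{itemize}
\item The widths are nonincreasing powers of two, so $o_j$ and $1$ are multiples of $w_j$. Each exponent $\ell$ occurs at most $g$ times, so $\sum_jw_j\le 3g/(4g^2)<\gamma$.
\item The quota $m_j=\nu2^{\lfloor\ell/2\rfloor}$ is an integer with $m_j\ge\sqrt{k_j}$. Hence $1/w_j\le\sqrt{k_j}$.
\item We have $1/s_j=k_j-\delta/w_j\in(k_j-1,k_j)$. So the floors decrease with the level, and $s_j\le(1+\gamma)/k_j$.
\end{itemize}

A {\bf layout} names some agents as the {\bf sample} and gives every other agent a {\bf position} in $[0,1+\gamma)$. It does not depend on the reports. A {\bf cell} of level $j$ is an interval $[\xi,\xi+w_j)$, where $\xi$ is a multiple of $w_j$, labelled with the level $j$. The cell {\em passes} on a report profile if at least $m_j$ agents positioned in it report strictly more than $s_j$. Otherwise it {\em fails}.

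\begin{definition}[Sweep]
The sweep from level $\lambda$ starts at point $o_\lambda$ and level $\lambda$. At point $\xi$ and level $j$, it visits the cell $[\xi,\xi+w_j)$ and moves to point $\xi+w_j$.
\begin{itemize}
\item If the cell passes, the sweep collects $w_j$ and stays at level $j$.
\item If the cell fails, the sweep collects nothing and moves to level $j+1$.
\end{itemize}
The sweep stops and {\em succeeds} when it has collected $1$. It stops without success when it reaches level $L+1$.
\end{definition}

At point $\xi$ and level $j$, the amount collected is $\xi-o_j$. This is a multiple of $w_j$, so the sweep never overshoots $1$. It succeeds when it reaches the end of the {\em window} $[o_j,o_j+1)$. Each failure slides the window to the right by exactly the width that was lost.

\begin{example}
For illustration, let all widths be $1/4$. The sweep from level $0$ may pass $[0,\frac14)$ and fail $[\frac14,\frac12)$. It then continues with the lower floor $s_1$, and it succeeds if the three cells in $[\frac12,\frac54)$ pass. The agents in $[\frac14,\frac12)$ caused the price reduction but are not offered it.
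\end{example}

The next proposition compares sweeps. Part (a) shows that starting at a higher price never harms a sweep. Part (b) shows that a restart at a higher price does not reward a refusal.

\begin{proposition}\label{prop:sweep}
Let $P$ be the sweep from $\lambda$ on a profile $\vec a$, and let $P'$ be the sweep from $\lambda'\le\lambda$ on a profile $\vec a'$.
\begin{enumerate}
\item[(a)] If $P$ succeeds and every cell passed by $P$ also passes on $\vec a'$, then $P'$ succeeds.
\item[(b)] Suppose that $B$, of level $j$, is the first cell passed by $P$ that fails on $\vec a'$. Then every cell visited by $P'$ that intersects $B$ has level at most $j$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $\lambda\le i\le L+1$, let $e_i$ and $e_i'$ be the points at which $P$ and $P'$ enter level $i$. The value is $\infty$ if the sweep succeeds earlier. Thus $e_{i+1}$ is the right end of the first level-$i$ cell in $[e_i,o_i+1)$ that fails on $\vec a$, or $\infty$ if there is none. The same holds for $e'_{i+1}$ with $e_i'$ and $\vec a'$. We have $e'_\lambda\ge o_\lambda=e_\lambda$.

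Suppose that $e_i'\ge e_i$ and that all level-$i$ cells passed by $P$ pass on $\vec a'$. We claim that $e'_{i+1}\ge e_{i+1}$. If $e'_{i+1}$ is finite, the level-$i$ cell ending there lies in $[e_i,o_i+1)$ and fails on $\vec a'$. So $P$ does not pass it, which means that $P$ leaves level $i$ at this cell or an earlier one. This proves the claim.

In case (a), induction gives $e'_{L+1}\ge e_{L+1}=\infty$.

In case (b), induction gives $e'_j\ge e_j$. The level-$j$ cells from $e_j$ up to, but not including, $B$ all pass on $\vec a'$. So $e'_{j+1}$ is at least the right end of $B$. Every cell of a higher level visited by $P'$ starts at $e'_{j+1}$ or later.
\end{proof}

\subsection{The Mechanism Family}

A sliding window mechanism is specified by $g$, a layout, and a {\bf target rule}. The target rule is any function from the sample's reports to a level.

\vspace{.1in}
\noindent\framebox{\parbox{0.97\textwidth}{%
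\begin{center}\textbf{Sliding Window Mechanism}\end{center}
\begin{flushright}
Group strategy-proofness: Yes\\
Individual rationality: Yes\\
Ex post budget balance: Yes
\end{flushright}
\begin{itemize}
\item Compute the target $\pi$ from the sample's reports. Let $\lambda\le\pi$ be the largest level whose sweep succeeds. If there is none, do not build. Otherwise build, and use the sweep from $\lambda$.
\item Each passed cell of level $j$ plays the cell game with parameters $w_j,m_j,\delta$.
\begin{itemize}
\item If $\lambda=\pi$, all agents in the cell participate. Agents in failed cells of the sweep get nothing. Positioned agents outside the visited cells consume $1$ for free.
\item If $\lambda<\pi$, the participants are the $m_j$ lowest-indexed agents in the cell who report more than $s_j$. All other positioned agents get nothing.
\end{itemize}
\item A sample agent who reports $b_i$ consumes $1-\delta+\delta b_i$ and pays $\delta b_i^2/2$. Let $Q\le n\delta/2$ be the sample's total payment. Multiply every positioned agent's consumption and payment by $1-Q$.
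\end{itemize}
}}
\vspace{.1in}

There are $O(g\log n)$ levels, and a sweep visits at most $\sqrt n+L+1$ cells. So the outcome can be computed from the target in polynomial time.

\begin{theorem}\label{thm:gsp}
For every layout and every target rule, the sliding window mechanism is group strategy-proof, individually rational and ex post budget balanced.
\end{theorem}

\begin{proof}
The cells visited by a sweep are disjoint. When the project is built, the passed cells raise $1$ before scaling, so the total payment is $Q+(1-Q)=1$. A sample agent's utility is then $v_i(1-\delta)+\delta(v_ib_i-b_i^2/2)$. It is uniquely maximized at $b_i=v_i$, where it is nonnegative. Together with Proposition~\ref{prop:cell}(b), this gives individual rationality.

Now fix $\vec v$ and $\vec b$ such that no liar is worse off. If the project is not built at $\vec b$, nobody is better off. So suppose it is built, using the sweep $P'$ from level $\lambda'$.

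\medskip\noindent{\em Step 1: the project is built at $\vec v$.}
Every payer in a level-$j$ cell of $P'$ has true value above $s_j$. Otherwise she is a liar with negative utility, by Proposition~\ref{prop:cell}(b). So every cell passed by $P'$ also passes on $\vec v$. By Proposition~\ref{prop:sweep}(a), the sweep from each level at most $\lambda'$ succeeds on $\vec v$. This includes level $0$, so the project is built at $\vec v$ whatever the target is.

\medskip\noindent{\em Step 2: the sample is truthful.}
The project is built at both profiles, so a lying sample agent would be worse off. Hence $\pi$, $Q$ and the sample's utilities are the same at both profiles, and we may ignore the common factor $1-Q$. Let $P$, from level $\lambda$, be the sweep used at $\vec v$. Step 1 gives $\lambda'\le\lambda\le\pi$.

\medskip\noindent{\em Step 3: $\lambda'=\lambda$.}
Suppose $\lambda'<\lambda$. Then the sweep from $\lambda$ does not succeed on $\vec b$. By Proposition~\ref{prop:sweep}(a), some cell passed by $P$ fails on $\vec b$. Let $B$ be the first such cell and let $j$ be its level. One of its $m_j$ payers at $\vec v$ has $b_i\le s_j<v_i$. She is a liar whose truthful utility is positive.

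Since $\lambda'<\pi$, she gets nothing at $\vec b$ unless she lies in a cell passed by $P'$ and reports more than its floor. By Proposition~\ref{prop:sweep}(b), such a cell has level at most $j$, so its floor is at least $s_j\ge b_i$. She therefore gets nothing and is worse off, a contradiction.

\medskip\noindent{\em Step 4: $P'=P$.}
The sweeps have the same start. If they differ, consider the first cell on which they disagree. By Step 1, it is passed by $P$ and failed by $P'$. Again one of its payers at $\vec v$ is a liar. She gets nothing at $\vec b$ and is worse off, a contradiction.

\medskip\noindent{\em Step 5: nobody is better off.}
Agents outside the passed cells have the same outcome at both profiles. Consider a passed cell of level $j$. If $\lambda=\pi$, its participants are the same at both profiles.

If $\lambda<\pi$, let $T$ and $T'$ be its participants at $\vec v$ and $\vec b$. All of them are payers. Every member of $T'$ has $v_i>s_j$ by Step 1. Every member of $T$ has $b_i>s_j$, since otherwise she is a liar who gets nothing. So both $T$ and $T'$ consist of the $m_j$ lowest-indexed agents in the cell with $\min\{v_i,b_i\}>s_j$, and $T=T'$.

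In either case, Proposition~\ref{prop:cell}(c) shows that nobody in the cell is better off.
\end{proof}

\subsection{Choosing the Target}

Theorem~\ref{thm:gsp} lets us choose the target rule with no regard to incentives. Let $\rho_j=\lceil(1+5\gamma)\gamma k_j\rceil$. Let $z_j$ be the $\rho_j$-th highest report in the sample, or $0$ if the sample is too small. Level $j$ is {\em eligible} if $z_j>s_j$.

\begin{definition}[Target rules]
Let $\omega_j=1$ for the {\bf max-delay rule}, and $\omega_j=1-k_j/n$ for the {\bf sum-delay rule}. Each rule selects the eligible level that minimizes $\omega_j/(k_jz_j)$, with ties going to the lowest level. If no level is eligible, it selects level $0$.
\end{definition}

Rank the agents by value, breaking ties by index. Let $\Top(y)$ consist of the first $\min\{n,\lceil y\rceil\}$ agents. Level $j$ is {\bf typical} if the following hold.
\begin{enumerate}
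\item[(T1)] $\Top((1+4\gamma)k_j)$ contains fewer than $\rho_j$ sample agents.
\item[(T2)] If $(1+4\gamma)k_j\le n$, then each level-$j$ cell in $[o_j,o_j+1)$ contains at least $m_j$ agents of $\Top((1+4\gamma)k_j)$.
\item[(T3)] If $(1+6\gamma)k_j\le n$, then $\Top((1+6\gamma)k_j)$ contains at least $\rho_j$ sample agents.
\end{enumerate}
Whether a level is typical depends only on the layout and the ranking.

In the {\bf random layout}, each agent independently joins the sample with probability $\gamma$, and otherwise receives a uniform position in $[0,1+\gamma)$.

\begin{proposition}\label{prop:typical}
There are $C_g,c_g>0$, depending only on $g$, with the following property. For every $n$, every ranking and every $K>0$, with probability at least $1-C_ge^{-c_g\sqrt K}$ over the random layout, all levels with $k_j\ge K$ are typical.
\end{proposition}

\begin{proof}
All the counts involved are binomial. The count in (T1) has mean at most $(1+4.5\gamma)\gamma k_j$, and the count in (T3) has mean at least $(1+6\gamma)\gamma k_j$. Both are compared with $(1+5\gamma)\gamma k_j$. In (T2) there are $1/w_j\le\sqrt{k_j}$ counts, each with mean at least
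\[(1+4\gamma)\frac{1-\gamma}{1+\gamma}\,m_j\ge(1+\gamma)m_j,\]
and $m_j\ge\sqrt{k_j}$. By the Chernoff bound, level $j$ fails to be typical with probability at most $(2+\sqrt{k_j})e^{-2c_g\sqrt{k_j}}$ for some $c_g>0$. The $k_j$ are distinct integers, so we may take $C_g=\sum_{k\ge1}(2+\sqrt k)e^{-c_g\sqrt k}$.
\end{proof}

\begin{proposition}\label{prop:delay}
Fix a layout, a type profile and a rank $k$ with $F:=kv_{(k)}\ge32g^5$. Suppose that all levels with $k_j\ge F/3$ are typical. Then
\begin{align*}
\max_it_i&\le(1+11\gamma)\,d_k&&\text{under the max-delay rule,}\\
\sum_it_i&\le(n-k+19\gamma n)\,d_k&&\text{under the sum-delay rule.}
\end{align*}
\end{proposition}

\begin{proof}
Note that $1/d_k=F\le k\le n$. Let $j$ be the largest level with $(1+6\gamma)k_j\le k$. It exists because $k\ge2k_0$. By the spacing of the levels,
\[k_j\ge\frac{k}{(1+6\gamma)(1+\gamma)}\ge\frac{k}{1+8\gamma}\ge\frac F2.\]
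So $j$ is typical, and (T3) gives $z_j\ge v_{(k)}$. Hence $k_jz_j\ge F/(1+8\gamma)>1+\gamma$, and $j$ is eligible. The target therefore satisfies
\begin{equation}\label{eq:score}
\frac{\omega_\pi}{k_\pi z_\pi}\le(1+8\gamma)\,\omega_jd_k\le\frac2F.
\end{equation}
Under either rule, $\omega_\pi\ge1-k_\pi/F$. Since $z_\pi\le1$, inequality~\eqref{eq:score} gives $2k_\pi\ge F-k_\pi$. So $\pi$ is typical too.

As $z_\pi>0$, the sample has a $\rho_\pi$-th member in the ranking. By (T1), she is outside $\Top((1+4\gamma)k_\pi)$. Thus $(1+4\gamma)k_\pi<n$, and every agent in that set has value at least $z_\pi>s_\pi$. By (T2), the sweep from $\pi$ passes every cell it visits, and the $m_\pi$-th highest value in each cell is at least $z_\pi$.

It follows that $\lambda=\pi$ and that the cell games have $k_\pi$ payers in total. Before scaling, these payers have delay at most $\delta$, and every agent has delay at most $\delta+s_\pi/z_\pi$. Scaling adds at most $Q$, and $\delta+Q\le\gamma/n\le\gamma d_k$. So $\max_it_i$ under the first rule, and $\frac1n\sum_it_i$ under the second, are at most
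\[\gamma d_k+(1+\gamma)\frac{\omega_\pi}{k_\pi z_\pi}\le\gamma d_k+(1+10\gamma)\,\omega_jd_k\le(\omega_j+11\gamma)\,d_k.\]
Under the first rule $\omega_j=1$. Under the second, $\omega_j\le1-k/n+8\gamma$.
\end{proof}

\section{Minimizing Expected Delay without Knowing the Prior}

In this section, the values are i.i.d.\ with a positive continuous density $f$ on $[0,1]$ and distribution function $G$. Define
\[R^*=\max_{z\in[0,1]}z(1-G(z)),\qquad r^*=\inf_{z\in(0,1)}\frac{G(z)}{z(1-G(z))}.\]
The first is the monopoly revenue from one agent. The second is the optimal delay versus payment ratio of~\cite{Guo23}.

We first define our mechanisms. Let $g=g_n$ tend to infinity so slowly that $32g^5\le\sqrt n$ for large $n$, and that the failure probability in Proposition~\ref{prop:typical} with $K=\sqrt n/3$ is $o(1/n)$. By averaging, there is a fixed layout for which the same bound holds under a uniformly random ranking. Let $W_n^{\max}$ and $W_n^{\rm sum}$ be the sliding window mechanisms with this layout and the two target rules. They are deterministic and do not depend on $f$.

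The ranking is uniformly random for every $f$. Fix $z\in(0,1)$ and $0<\zeta<1-G(z)$, and let $k=\lceil(1-G(z)-\zeta)n\rceil$. By Hoeffding's inequality, $v_{(k)}\ge z$ except with probability $e^{-2\zeta^2n}$. In that case $kv_{(k)}\ge\sqrt n$ for large $n$. So with probability $1-o(1/n)$, Proposition~\ref{prop:delay} applies to this $k$, and
\begin{equation}\label{eq:dk}
nd_k\le\frac1{z(1-G(z)-\zeta)}.
\end{equation}

We compare with a much larger class. A possibly randomized mechanism is {\bf admissible for $f$} if it is Bayesian incentive compatible and interim individually rational under $f$, and ex post budget balanced.

\begin{proposition}\label{prop:myerson}
For every admissible mechanism and every agent $i$, there is a finite measure $\mu_i$ on $(0,1)$ such that, for all $\eta\in(0,1]$,
\[E[p_i]=\int z(1-G(z))\,d\mu_i(z),\qquad E[t_i\mathbf 1_{v_i\le\eta}]\ge\int G(\min\{z,\eta\})\,d\mu_i(z).\]
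\end{proposition}

\begin{proof}
Let $\bar t(y)$ and $\bar p(y)$ be the agent's expected delay and payment when her value is $y$. Individual rationality gives $\bar p(0)=0$. By Myerson's characterization~\cite{Myerson81}, $\bar t$ is nonincreasing and $\bar p(y)=\int_0^y(\bar t(z)-\bar t(y))\,dz$. Let $\mu_i$ be the Stieltjes measure of $-\bar t$ on $(0,1)$. For almost every $y$, we have $\bar p(y)=\int_{(0,y)}z\,d\mu_i(z)$ and $\bar t(y)\ge\mu_i((y,1))$. Integrating against $f$ and exchanging the order of integration proves both statements.
\end{proof}

\subsection{Max-Delay: Asymptotic Optimality}

\begin{theorem}\label{thm:bayesmax}
For every positive continuous $f$, the expected max-delay of $W_n^{\max}$ is $(1+o(1))/(nR^*)$. Every sequence of mechanisms admissible for $f$ has expected max-delay at least $(1-o(1))/(nR^*)$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:delay} and~\eqref{eq:dk}, the mechanisms $W_n^{\max}$ satisfy
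\[\limsup_n\ nE[\max_it_i]\le\frac1{z(1-G(z)-\zeta)}.\]
Let $\zeta\to0$ and optimize over $z$ to obtain the upper bound.

For the lower bound, fix $\eta\in(0,1)$ with $G(\eta)\le R^*\min f$. For all $z$,
\[z(1-G(z))\le\frac{R^*}{G(\eta)}\,G(\min\{z,\eta\}).\]
For $z\ge\eta$ this is the definition of $R^*$, and for $z<\eta$ it follows from $G(z)\ge z\min f$.

Let $M=E[\max_it_i]$, and let $N$ count the values that are at most $\eta$. The project is built with probability at least $1-M$. By budget balance and Proposition~\ref{prop:myerson},
\[1-M\le\sum_iE[p_i]\le\frac{R^*}{G(\eta)}E[N\max_it_i]\le\frac{R^*}{G(\eta)}\Big(\big(nG(\eta)+n^{2/3}\big)M+ne^{-2n^{1/3}}\Big).\]
The last step is Hoeffding's inequality for $N$. Solving for $M$ gives the lower bound, which applies to $W_n^{\max}$ as well.
\end{proof}

\begin{example}
For the uniform distribution, $R^*=1/4$. The optimal expected max-delay is $(4+o(1))/n$, with or without group strategy-proofness. Under serial cost sharing, the expected max-delay tends to $1-1/e$~\cite{Guo23}.
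\end{example}

\subsection{Sum-Delay: Asymptotic Optimality}

\begin{theorem}\label{thm:bayessum}
For every positive continuous $f$, the expected sum-delay of $W_n^{\rm sum}$ tends to $r^*$. Every mechanism admissible for $f$ has expected sum-delay at least $r^*n/(n+r^*)$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:delay} and~\eqref{eq:dk}, the mechanisms $W_n^{\rm sum}$ satisfy
\[\limsup_nE\Big[\sum_it_i\Big]\le\frac{G(z)+\zeta}{z(1-G(z)-\zeta)}.\]
Let $\zeta\to0$ and take the infimum over $z$.

The lower bound is essentially that of~\cite{Guo23}. Let $S$ be the expected sum-delay. The project is built with probability at least $1-S/n$. Proposition~\ref{prop:myerson} with $\eta=1$ gives $S\ge r^*\sum_iE[p_i]\ge r^*(1-S/n)$.
\end{proof}

\section{Minimizing Worst-Case Delay}

We now drop all distributional assumptions.

\subsection{Competitiveness against the Optimal Deadline}

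\begin{theorem}\label{thm:worst}
For every $\epsilon>0$ there are $C,c>0$ such that the following holds for every $n$. For each objective, there is a lottery over group strategy-proof, individually rational and ex post budget balanced mechanisms with the stated guarantee.
\begin{itemize}
\item Max-delay: for every type profile,
\[E[\max_it_i]\le(1+\epsilon)D+Ce^{-c/\sqrt D}.\]
\item Sum-delay: for every type profile and every $k$ with $v_{(k)}>0$,
\[E\Big[\sum_it_i\Big]\le(n-k+\epsilon n)\,d_k+Cn\,e^{-c/\sqrt{d_k}}.\]
\end{itemize}
\end{theorem}

\begin{proof}
Take a power of two $g\ge\max\{8,19/\epsilon\}$. Use the random layout and the target rule for the objective. Theorem~\ref{thm:gsp} applies to every realization. Let $c=c_g/\sqrt3$ and $C=\max\{C_g,\exp(c\sqrt{32g^5})\}$.

Fix $k$ with $v_{(k)}>0$. If $1/d_k<32g^5$, then $Ce^{-c/\sqrt{d_k}}\ge1$, which bounds every delay. Otherwise, by Proposition~\ref{prop:typical}, the bounds of Proposition~\ref{prop:delay} hold except with probability $Ce^{-c/\sqrt{d_k}}$. On the exceptional event each delay is at most $1$. This proves the second statement. For the first, choose $k$ with $d_k=D$ if $D<1$. The case $D=1$ is trivial.
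\end{proof}

The sum-delay bound holds for all $k$ at once. This is useful because the rank with the shortest deadline need not have the least total delay. Under the two free rider assumptions used in~\cite{Guo23}, we obtain competitive ratios.

\begin{corollary}\label{cor:comp}
Compare the lotteries of Theorem~\ref{thm:worst} with the optimal deadline mechanism.
\begin{itemize}
\item On profiles with at least one free rider, the max-delay ratio is at most $1+\epsilon+Ce^{-c/\sqrt D}/D$.
\item On profiles where at least half of the agents are free riders, the sum-delay ratio is at most $1+2\epsilon+2Ce^{-c/\sqrt D}/D$.
\end{itemize}
Both ratios are bounded by a constant that depends only on $\epsilon$, and the last term in each vanishes as $D\to0$.
\end{corollary}

\begin{proof}
If the benchmark does not build, both ratios are at most $1$. Otherwise its max-delay is $D$ in the first case, and its sum-delay is $(n-k^*)D\ge nD/2$ in the second. Apply Theorem~\ref{thm:worst} with $k=k^*$. The function $e^{-c/\sqrt D}/D$ is bounded on $(0,1]$ and tends to $0$ with $D$.
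\end{proof}

For comparison, serial cost sharing has max-delay ratio $n-1$ at the profile $(1,\dots,1,0)$. At the same profile the ratio of the group-based mechanism tends to $2$, since each group contains only about half of the agents.

\subsection{Limits of Deterministic Mechanisms}

Theorem~\ref{thm:worst} uses a random layout, and each realization treats identical agents differently. We now show what is lost without these features. A deterministic mechanism is {\em $\alpha$-competitive}, for $\alpha\ge1$, if $\max_it_i\le\alpha D$ at every profile with a free rider. It satisfies {\em equal treatment of equals} if truthful agents with equal values obtain equal utilities.

\begin{theorem}\label{thm:lower}
Let $n\ge2$. Suppose that a deterministic mechanism is weakly group strategy-proof, individually rational, ex post budget balanced and $\alpha$-competitive.
\begin{enumerate}
\item[(a)] We have $\alpha=\Omega(\log n/\log\log n)$.
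\item[(b)] Under equal treatment of equals, $\alpha\ge\sqrt{(n-1)/90}$.
\end{enumerate}
Conversely, some deterministic, group strategy-proof, individually rational and ex post budget balanced mechanism treats equals equally and is $O(\sqrt n)$-competitive.
\end{theorem}

\begin{proof}
Let $\beta=\alpha/(n-1)$, $\theta=3\beta$ and $m=\lceil2\alpha\rceil$, so $2\le m\le3\alpha$. Both lower bounds are immediate if $\theta\ge1$, so assume $\theta<1$.

We first construct a profile at which the project is barely affordable. Let $(t_i^0,p_i^0)_i$ be the outcome at $(1,\dots,1)$. An agent who reports $0$ there pays nothing and waits at most $\beta$. Strategy-proofness gives $t_i^0+p_i^0\le\beta$, and in particular the project is built. Define
\[u_i=\frac{p_i^0}{1-\beta}+\frac\beta n,\qquad\text{so that}\quad 0<u_i\le\theta\quad\text{and}\quad1\le\sum_iu_i\le1+\theta.\]
At any profile $\vec v\ge\vec u$, every agent obtains positive utility if all report $1$. By weak group strategy-proofness, the project is built at $\vec v$.

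For a set $H$ of agents, let $\vec u^H$ be $\vec u$ with the values in $H$ raised to $1$. Let $A(H)$ be the total payment of $H$ at $\vec u^H$. Budget balance gives
\begin{equation}\label{eq:slack}
\sum_{i\notin H}\big(u_i-p_i(\vec u^H)\big)\le\theta+A(H).
\end{equation}
By individual rationality, this implies
\begin{equation}\label{eq:lowdelay}
\sum_{i\notin H}u_it_i(\vec u^H)\le\theta+A(H).
\end{equation}
If $|H|=m$, an agent $i\notin H$ can report $0$ and wait at most $\alpha/m\le1/2$ for free. Her term in~\eqref{eq:slack} is at least her utility, and hence at least $u_i/2$. Therefore
\begin{equation}\label{eq:mustpay}
A(H)\ge\frac{1-m\theta}2-\theta\ge\frac12-m\theta\qquad\text{whenever }|H|=m.
\end{equation}

(a) Draw agents $i_1,i_2,\dots$ independently, with probabilities proportional to $u_i$. Each probability is at most $u_i$. Let $H_r=\{i_1,\dots,i_r\}$ and $a_r=E[A(H_r)]$, with $a_0=0$.

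For $i\notin H$, strategy-proofness for type $1$ gives $p_i(\vec u^{H\cup\{i\}})\le p_i(\vec u^H)+t_i(\vec u^H)$. For $i\in H$, the profile is unchanged. Also $\sum_iu_ip_i(\vec u^H)\le\theta$. By~\eqref{eq:lowdelay}, the expected payment of $i_r$ at $\vec u^{H_r}$ is thus at most $2\theta+a_{r-1}$. The draws are exchangeable, so
\[a_r\le r(2\theta+a_{r-1}),\qquad\text{and hence}\qquad a_m\le2\theta\,m!\sum_{r=0}^{m-1}\frac1{r!}\le6\theta\,m!.\]
Suppose $m^2\theta\le1/8$. Then the first $m$ draws are distinct with probability at least $1/2$, and~\eqref{eq:mustpay} gives $a_m\ge1/8$. So $48\theta\,m!\ge1$. The same inequality holds if $m^2\theta>1/8$, because $m^2\le2\,m!$. Thus $144\,\alpha\lceil2\alpha\rceil!\ge n-1$, which proves (a).

(b) Suppose $m\theta\le1/10$. By~\eqref{eq:lowdelay} with $H=\emptyset$, the agents with $t_i(\vec u)\le2\theta$ have total value at least $1/2$ in $\vec u$. So there are at least $1/(2\theta)\ge m$ of them. Let $H$ consist of $m$ such agents.

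At the true profile $\vec u^H$, the members of $H$ can jointly report their entries of $\vec u$. Each then obtains at least $1-3\theta$. By weak group strategy-proofness, one of them obtains at least this much under truthful reporting. By equal treatment, all of them do. So $A(H)\le3m\theta\le0.3$, whereas~\eqref{eq:mustpay} gives $A(H)\ge0.4$. This contradiction shows that $1/10<m\theta\le9\alpha^2/(n-1)$.

For the converse, consider the cell game among all agents with $w=1$, quota $\kappa=\lceil\sqrt n\rceil$ and $\delta=1/n$. Build and play the game if $v_{(\kappa)}>s$, and otherwise do not build. If the project is built at $\vec b$ and no liar is worse off, it is also built at $\vec v$ by Proposition~\ref{prop:cell}(b). So Proposition~\ref{prop:cell} gives all three constraints. Equal treatment holds because everyone receives her best option from a common menu.

The max-delay is at most $\min\{1,\delta+s/v_{(\kappa)}\}$, whether or not the project is built. Also $1/D\le\max\{\kappa,nv_{(\kappa)}\}$. The ratio is therefore at most $\max\{\kappa,1+ns\}=O(\sqrt n)$.
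\end{proof}

\section{Conclusion and Future Work}

We showed that a public project can be financed by release delays without giving up group strategy-proofness. For i.i.d.\ types with a positive continuous density, neither collusion nor ignorance of the prior changes the leading term of the optimal expected max-delay or sum-delay. For arbitrary type profiles, a lottery over group strategy-proof mechanisms stays within a constant factor of the optimal deadline, and comes arbitrarily close to it when that deadline is short.

Several questions remain. Our constants are large, and we do not know the best worst-case ratio for lotteries over group strategy-proof mechanisms. For deterministic mechanisms, the best ratio lies between $\Omega(\log n/\log\log n)$ and $O(\sqrt n)$. Finally, a lying sample agent suffers a strict but very small loss. It would be useful to know how much extra delay is needed to deter coalitions that can make small side payments.

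\end{document}
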